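# Convergence and failure of the Neustadt–Eaton algorithm for the minimum-time problem for linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Neustadt–Eaton algorithm alternates a time increment with an inclination of a separating hyperplane. Eaton's rule halves the inclination until the hyperplane separates again. We prove that, in exact arithmetic, this algorithm need not converge. It stalls below the minimum time on an explicit three-parameter family of collinear instances of the isotropic rocket benchmark.

We then classify the constant plant matrices $A$, for smooth strictly monotone problems and arbitrary separating initial vectors. A failure that survives all small perturbations exists if and only if $A+A^\top$ is not a multiple of the identity. For the other matrices, the algorithm always converges in the plane. In higher dimensions it converges from almost every initial vector after a generic small perturbation of the target, but it can fail on hypersurfaces of initial vectors.

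Finally, for strictly convex reachable and target sets, a sufficient-increase test with an arbitrarily small constant restores convergence for every continuous target motion with finite minimum time.

## 1. Introduction

The reachable set of a linear control system is convex, and the maximum principle parameterizes its boundary by a support vector. Neustadt (1960) used these facts to reduce the minimum-time problem for linear systems (MTPLS) to a finite-dimensional maximization. A hyperplane separating the reachable set from the target is carried along the adjoint system until it ceases to separate. That moment, the *boosting time*, is a lower bound for the minimum time. Eaton (1962) proposed to incline the hyperplane at that moment, reducing the inclination until separation is restored, and to repeat.

Difficulties with convergence were reported early (Fadden and Gilbert, 1964). Boltyanskii (1971) obtained a convergence proof by imposing a stronger test on the step. Barr and Gilbert (1969) replaced the single inclination by a complete distance computation.

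Buzikov and Mayer (2024) recast these methods in one notation for a moving convex target. In their experiments, the Neustadt–Eaton algorithm was the cheapest when all quantities must be obtained by numerical integration, and they recommend it for that case. They also note that it has no convergence proof, and that Boltyanskii's test performed poorly. They leave open the convergence of the Neustadt–Eaton and Barr–Gilbert algorithms in their setting.

This paper answers that question. The results are as follows.

1. **The algorithm fails on the benchmark model.** With the initialization of Buzikov and Mayer, it stalls for the isotropic rocket on an explicit set of collinear instances with a fast target (Theorem 15).
2. **Failure can be stable in every dimension.** Suppose that $A$ is constant and $A+A^\top$ is not a multiple of the identity. For every initial step there are a smooth strictly monotone problem and an initial vector for which failure survives all small perturbations (Theorem 8).
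3. **For the other matrices, failure is exceptional.** The algorithm converges for all monotone planar problems (Theorem 9). For smooth strictly monotone problems in any dimension, it converges from almost every initial vector after a generic perturbation of the target (Theorem 10). In dimension at least three, it fails on hypersurfaces whenever the boosting time has a nondegenerate maximum whose largest curvature exceeds twice the next one (Theorem 11).
4. **An arbitrarily small correction suffices.** A scale-invariant sufficient-increase test gives convergence for every continuous target motion, assuming strict convexity and a finite minimum time. Rates follow under further assumptions (Theorem 13). The Barr–Gilbert algorithm converges too (Corollary 14).

Item 3 applies to every plant if the state is first pulled back to the initial time by the fundamental matrix. Thus, within the smooth strictly monotone class, the coordinates used for the inclination decide whether stable failure is possible.

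It is well known that mere improvement of the objective does not ensure convergence of a gradient method. Bertsekas (1999, Section 1.2) gives a symmetric one-dimensional example, and the remedy in item 4 is that of Armijo (1966) and Boltyanskii (1971). Two-step oscillations of normalized gradient descent are studied by Arora, Li and Panigrahi (2022). We know of no earlier counterexample for the Neustadt–Eaton algorithm. Our examples come from double normals (see Kuiper, 1964) of the cone of separating vectors. The proof of Theorem 10 uses polynomial perturbations as in Hunt, Sauer and Yorke (1992), and a stable-manifold argument as in Lee et al. (2016).

Section 2 collects auxiliary facts. Section 3 states the problem and the algorithm. Section 4 describes the geometry of a failing run, and Section 5 proves the classification. Section 6 treats the corrected algorithm, Section 7 the benchmark, and Section 8 the remaining questions.

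## 2. Preliminaries

All vectors are columns in $\mathbb R^n$, $n\ge2$, and $\mathbb S$ is the unit sphere. A compact convex set $\mathcal M$ is *strictly convex* if every nonzero linear form has a unique minimizer on it. A single point qualifies. The function
$$\ell_{\mathcal M}(p)=\min_{z\in\mathcal M}p\cdot z$$
is concave and positively homogeneous. It is differentiable for all $p\ne0$ exactly when $\mathcal M$ is strictly convex. Its gradient is then the minimizer, which depends continuously on $p$ and on $\mathcal M$ in the Hausdorff metric.

**Lemma 1** [Schneider (2014), Theorem 3.4.1]. *Let $\mathcal M$ be compact and convex. Let $\chi$ be a smooth radial probability density supported in $\{\eta/2\le\|z\|\le\eta\}$, with $\eta$ small. Then*
$$p\mapsto\int\ell_{\mathcal M}(p+\|p\|z)\,\chi(z)\,dz$$
*is $C^\infty$ for $p\neq0$ and equals $\ell_{\mathcal E}$ for a compact convex set $\mathcal E$. Moreover, $\mathcal E\to\mathcal M$ as $\eta\to0$.*

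If $\ell_{\mathcal M}$ is linear near some $p\neq0$, this smoothing leaves it unchanged near $p$ for small $\eta$.

**Lemma 2** [strong stable manifold theorem; Hirsch, Pugh and Shub (1977)]. *Let $\Psi$ be a smooth local diffeomorphism fixing $0$. Suppose that $\lambda\in(0,1)$ is not the modulus of an eigenvalue of $D\Psi(0)$. There is a smooth forward-invariant disc $\mathcal W$ through $0$, tangent to the spectral subspace of the eigenvalues of modulus less than $\lambda$. On $\mathcal W$ the map is a contraction in a suitable norm. Every orbit with $\|x_k\|=O(\lambda^k)$ eventually lies in $\mathcal W$.*

Let $\mathcal Q$ be the space of restrictions to $\mathbb S$ of polynomials of degree at most $3n+2$.

**Lemma 3.** *The values and the first and second derivatives of an element of $\mathcal Q$ can be prescribed arbitrarily at any $n+1$ distinct points of $\mathbb S$.*

*Proof.* Fix one point. For each other point, take an affine function that vanishes there but not at the fixed point. Multiply the product of their cubes by an arbitrary quadratic polynomial. This gives arbitrary data at the fixed point and zero data at the others. ∎

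## 3. Problem formulation

### 3.1. General problem

Consider the system
$$\dot s=A(t)s+B(t)u,\qquad s(0)=s_0,\qquad u(t)\in\mathcal U,$$
where $\mathcal U$ is compact and $A,B$ are measurable and locally bounded. Let $\Phi(t)$ be the fundamental matrix, $\mathcal R(t)$ the reachable set, and $\mathcal G(t)$ the target. Put
$$\mathcal P(t)=\mathcal G(t)-\mathcal R(t),\qquad \rho(t)=\operatorname{dist}(0,\mathcal P(t)),\qquad T^*=\min\{t\ge0:\rho(t)=0\}.$$
Define
$$\ell(t,p)=\ell_{\mathcal P(t)}(p),\qquad d(t,p)=\nabla_p\ell(t,p).$$
For unit $p$, the numbers $\ell$ and $\|d\|$ are the estimates $\rho_{\rm lower}$ and $\rho_{\rm upper}$ of Buzikov and Mayer. The vector $p$ *separates* at time $t$ if $\ell(t,p)>0$. The extremal control with terminal adjoint vector $p$ ends within $\|d(t,p)\|$ of the target.

The adjoint system is $\dot p=-A^\top p$. Along its solutions, $\ell$ takes the values
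$$\hat\ell(t,q)=\ell(t,\Phi(t)^{-\top}q).$$
The substitution $s=\Phi(t)\hat s$ gives an equivalent problem with zero plant matrix, in which $\hat\ell$ replaces $\ell$.

### 3.2. Assumptions

Restriction R1 is assumed throughout. The others are used only where stated.

- **R1** (strict convexity). The sets $\mathcal R(t)$ and $\mathcal G(t)$ are strictly convex and compact, $\mathcal G$ is continuous, and $0<T^*<\infty$.
- **R2** (monotonicity). The function $\hat\ell(\cdot,q)$ is non-increasing for every $q$.
- **R3** (smoothness and strict monotonicity). The function $\hat\ell$ is $C^\infty$ and $\partial_t\hat\ell<0$ for $t\ge0$, $q\ne0$.

Normal systems have strictly convex reachable sets (Lee and Markus, 1967). R2 holds in the classical case $\mathcal G(t)=\{0\}$, $0\in\mathcal U$.

We call $A$ *conformal* if $A(t)+A(t)^\top$ is a multiple of the identity for every $t$.

### 3.3. Neustadt–Eaton algorithm

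Suppose that $p$ separates at a time $t<T^*$. The boosting time $F(t,p)$ is the first zero of $\ell$ along the adjoint solution starting from $(t,p)$. Since $\ell(T^*,\cdot)\le0$, we have $t<F(t,p)\le T^*$.

> **Algorithm 1.** $\mathbf{NE}_c$
>
> **Input:** $c\in[0,1)$, $\varepsilon\ge0$, $\gamma_0\in(0,1]$, $p_0\in\mathbb S$
>
> **Require:** R1, $\ell(0,p_0)>0$
>
> 1. Set $t\gets0$, $p\gets p_0$, $\gamma\gets\gamma_0$.
> 2. *(Boost.)* Carry $(t,p)$ along the adjoint system to the time $F(t,p)$. Normalize $p$.
> 3. Set $d\gets d(t,p)$. If $\|d\|\le\varepsilon$, stop. Otherwise set $\nu\gets d/\|d\|$.
> 4. While $\ell(t,(1-\gamma)p+\gamma\nu)\le c\gamma\|d\|$, set $\gamma\gets\gamma/2$.
> 5. *(Inclination.)* Set $p\gets(1-\gamma)p+\gamma\nu$ and normalize it. Go to line 2.
>
> **Output:** $t$, $p$

The Neustadt–Eaton algorithm is $\mathbf{NE}_0$. Buzikov and Mayer (2024, Algorithm 6) take $\gamma_0=1$ and obtain $p_0$ from a nearest-point computation at $t=0$. They omit the normalization in line 2. This has no effect when $A=0$, or as long as $\gamma=1$.

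A *run* is the process with $\varepsilon=0$. We write $(t_k,p_k)$ for the result of the $k$th boost and $d_k=d(t_k,p_k)$. The accepted step is $\gamma_k$, and the inclined unit vector is $\tilde p_k$. By strict convexity, $d_k=0$ if and only if $t_k=T^*$.

A run *converges* if it reaches $T^*$ or $t_k\to T^*$. Otherwise it *fails*, and $t_k\uparrow\bar t<T^*$. In that case $\|d\|\ge\min_{[0,\bar t]}\rho>0$ throughout, so the algorithm never stops for small $\varepsilon>0$.

For constant $A$, we call a failure *stable* if it persists under all sufficiently small changes of the constant matrix, of $p_0$, and of $\ell$ in $C^3([0,T^*]\times\mathbb S)$.

## 4. Geometric view

### 4.1. Inclination of hyperplanes

Call $(t,p)$ a *boundary point* if $p\in\mathbb S$, $\ell(t,p)=0$ and $d(t,p)\ne0$. Then $\nu=d/\|d\|$ is orthogonal to $p$, and it is the inward normal of the cone of separating vectors. The inclination is the map
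$$I_\theta(t,p)=p\cos\theta+\nu(t,p)\sin\theta,\qquad \tan\theta=\frac{\gamma}{1-\gamma},\quad \theta\in(0,\pi/2].$$
It moves $p$ through the angle $\theta$ along the inward normal. Note that $\theta\le2\gamma$.

**Lemma 4.** *(a) In any infinite sequence of boosts, whatever the rule for choosing the separating unit vectors $\tilde p_k$, we have $\ell(t_k,\tilde p_k)\to0$.*

*(b) Line 4 accepts $\gamma$ if the vector $p_\gamma=(1-\gamma)p+\gamma\nu$ satisfies*
$$\|d(t,p_\gamma)-d(t,p)\|<(1-c)\|d(t,p)\|.$$
*In particular, line 4 terminates. If $\inf_k\|d_k\|>0$, then $\gamma_k$ is eventually constant.*

*Proof.* (a) We have $t_{k+1}-t_k\to0$, and $\ell$ vanishes at the end of each boost. Uniform continuity on compact sets gives the claim.

(b) Since $p\cdot z\ge0$ on $\mathcal P(t)$,
$$\ell(t,p_\gamma)=p_\gamma\cdot d(t,p_\gamma)\ge\gamma\,\nu\cdot d(t,p_\gamma)\ge\gamma\bigl(\|d(t,p)\|-\|d(t,p_\gamma)-d(t,p)\|\bigr).$$
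The other assertions follow from uniform continuity of $d$ on $[0,T^*]\times\mathbb S$. ∎

**Lemma 5.** *Suppose that a run of $\mathbf{NE}_0$ fails, with $t_k\uparrow\bar t$. Then its angle $\theta$ is eventually constant. The limit points of $(p_k)$ are boundary points at time $\bar t$, and $I_\theta(\bar t,\cdot)$ maps their set into itself.*

*Proof.* Use Lemma 4(b), continuity, and $p_{k+1}-I_\theta(t_k,p_k)\to0$. ∎

We need two derivatives of $I_\theta$ at a boundary point near which $\ell$ is $C^2$. Let $\Pi=\operatorname{span}(p,\nu)$. At fixed $t$, the tangent space of the set of boundary points is $\Pi^\perp$. Homogeneity gives $\nabla_p^2\ell\,p=0$. Hence $D_pI_\theta$ maps $\Pi^\perp$ into itself, acting there as the symmetric operator
$$L=\cos\theta\,\mathrm{Id}+\frac{\sin\theta}{\|d\|}\,\operatorname{proj}_{\Pi^\perp}\nabla_p^2\ell\big|_{\Pi^\perp}.\tag{1}$$

Next, take a curve of boundary points along which $p$ has velocity $\nu$, with $t$ allowed to vary. Differentiating $p\cdot\nu=0$ and $\|\nu\|=1$ shows that $I_\theta$ has velocity
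$$\nu\cos\theta-p\sin\theta\pmod{\Pi^\perp}.\tag{2}$$

### 4.2. Double normals

A *double normal of length $\theta$* is a pair of boundary points $(\bar t,p^+)$, $(\bar t,p^-)$ with $I_\theta(\bar t,p^\pm)=p^\mp$. The plane $\Pi$ is the same at both ends. Superscripts $\pm$ denote values at these ends.

In this subsection $A$ is constant and $\ell$ is $C^3$ near both ends. Put
$$H=p\cdot Ad-\partial_t\ell,\qquad b=-\frac{\partial_t\ell}{\|d\|},\qquad \kappa=b^++b^-,\qquad \mu^\pm=1-\frac{\kappa\|d^\mp\|}{H^\mp}.\tag{3}$$
Here $H$ is the rate of decrease of $\ell$ along the adjoint system, and we assume $H^\pm>0$. The number $\kappa$ is the rate at which the cone narrows along the double normal.

Near either end, the boundary points have coordinates
$$\tau=\bar t-t,\qquad y=\operatorname{proj}_{\Pi^\perp}p.$$
Eaton's rule accepts the angle $\theta$ exactly when $\sigma:=\ell(t,I_\theta(t,p))>0$.

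**Lemma 6.** *(a) There is a $C^2$ map $(\tau,y)\mapsto(\tau',y')$, from a neighbourhood of each end to a neighbourhood of the other, such that*
$$\tau'=\mu^\pm\tau+O(\tau^2+\|y\|^2),\qquad y'=L^\pm y+O(|\tau|+\|y\|^2).\tag{4}$$
*We have $\sigma>0$ if and only if $\tau'<\tau$. In that case the map is the inclination through $\theta$ followed by the boost.*

*(b) Suppose that $\kappa\ne0$ and $1$ is not an eigenvalue of $L^-L^+$. Then the double normal is isolated among those of length $\theta$. It persists, with the same length, under $C^3$-small changes of $\ell$.*

*Proof.* Since $d^\mp\in\Pi$, formula (1) gives $\partial_y\sigma=0$ at each end. Now keep $y=0$ and increase $t$. The boundary point moves with velocity $b^\pm\nu^\pm$. By (2), its image moves with velocity $-b^\pm\nu^\mp$ modulo $\Pi^\perp$. Thus
$$\frac{d\sigma}{dt}=\partial_t\ell^\mp-b^\pm\|d^\mp\|=-\kappa\|d^\mp\|,$$
and therefore
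$$\sigma=\kappa\|d^\mp\|\tau+O(\tau^2+\|y\|^2).\tag{5}$$

Because $H^\mp>0$, the function $\ell$ is locally strictly decreasing along the adjoint solution through $(t,I_\theta(t,p))$. The implicit function theorem gives a unique nearby zero $t'$, which defines the map. The difference $t'-t$ has the sign of $\sigma$ and equals $\sigma/H^\mp$ to first order. Together with (1) and (5), this proves (a).

For (b), consider the following equations near $p^+$:
$$\sigma=0,\qquad y\bigl(I_\theta(t,I_\theta(t,p))\bigr)=y(p).\tag{6}$$
Their Jacobian in $(\tau,y)$ is block triangular, with invertible diagonal blocks $\kappa\|d^-\|$ and $L^-L^+-\mathrm{Id}$. So their solution is isolated and persists.

Every nearby solution gives a double normal. Indeed, $q=I_\theta(t,p)$ is then a boundary point. Both $p$ and $I_\theta(t,q)$ are near $p^+$, make the angle $\theta$ with $q$, and have the same $y$. Near $p^+$ these data determine a unit vector, so $I_\theta(t,q)=p$. ∎

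**Lemma 7.** *Suppose that $\|L^\pm\|<\mu^\pm<1$, where $\|L^\pm\|=0$ if $n=2$. There are $C,\tau_0>0$ such that every run of $\mathbf{NE}_0$ that has current angle $\theta$ and enters*
$$\Omega=\{0<\tau<\tau_0,\ \|y\|<C\tau\}$$
*at either end stays in $\Omega$ and fails. The same constants serve for all sufficiently close $A$ and $\ell$, with $\Omega$ attached to the perturbed double normal.*

*Proof.* Let $C_1$ bound the constants in (4). Choose $C$ with $C(\mu^\pm-\|L^\pm\|)>C_1$. On $\Omega$,
$$|\tau'-\mu^\pm\tau|\le C_1(1+C^2)\tau^2,\qquad \|y'\|\le\bigl(C\|L^\pm\|+C_1+C_1C^2\tau\bigr)\tau.$$
For small $\tau_0$ this gives $0<\tau'<\tau$ and $\|y'\|<C\tau'$. Hence the step is accepted and the next point lies in $\Omega$.

All times stay below $\bar t$. Also $\rho(\bar t)>0$, since there is a boundary point at $\bar t$. So the run fails. The last assertion follows from Lemma 6(b), because all the inequalities used are strict. ∎

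## 5. Convergence of the Neustadt–Eaton algorithm

### 5.1. Non-conformal matrices

**Theorem 8.** *Let $A$ be constant and not conformal, and let $\gamma_0\in(0,1]$. There are a problem with matrix $A$ satisfying R1 and R3, and a separating vector $p_0$, for which $\mathbf{NE}_0$ fails stably. One can take $B=\mathrm{Id}$ and a ball as $\mathcal U$.*

*Proof.* Let $\theta$ correspond to $\gamma_0$. Since $A$ is not conformal, there are orthonormal $e_1,e_2$ with
$$D:=(e_1\cdot Ae_1-e_2\cdot Ae_2)\sin\theta>0.$$
Put
$$p^\pm=e_1\cos\tfrac\theta2\pm e_2\sin\tfrac\theta2,\qquad d^\pm=e_1\sin\tfrac\theta2\mp e_2\cos\tfrac\theta2.$$
Direct calculation gives
$$p^\pm\cdot d^\pm=0,\qquad p^\pm\cos\theta+d^\pm\sin\theta=p^\mp,\qquad p^+\cdot Ad^++p^-\cdot Ad^-=D.$$
Choose $\delta$ with $D/2<\delta<D/(1+\cos\theta)$. Let $s_0=0$, and let $\mathcal U$ be the ball of radius $\delta$ centred at $0$.

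Consider the triangle with vertices $d^+$, $d^-$ and $\eta e_1$, where $\eta>0$ is small. The form $p^\pm$ is minimized on it only at $d^\pm$. Lemma 1 gives a nearby strictly convex set $\mathcal E$ with smooth $\ell_{\mathcal E}$ and with $\ell_{\mathcal E}(p)=p\cdot d^\pm$ near $p^\pm$.

Take $\mathcal G(t)=e^{tA}(\mathcal E+\zeta e_1)$, where $\zeta\ge0$ is small. Then
$$\hat\ell(t,q)=\ell_{\mathcal E}(q)+\zeta\,q\cdot e_1-\delta\int_0^t\|e^{-sA^\top}q\|\,ds.$$
This formula is smooth for all real $t$, and R3 holds. The initial target does not contain $0$. The set $e^{-A}\mathcal R(1)$ contains a ball about $0$, so $T^*\le1$ once $\eta$, $\zeta$ and the smoothing radius are small.

For $\zeta=0$, the points $(0,p^\pm)$ form a double normal with
$$H^\pm=\delta,\qquad \kappa=2\delta-D>0,\qquad L^\pm=\cos\theta\,\mathrm{Id},\qquad \mu^\pm=D/\delta-1\in(\cos\theta,1).$$
The calculations of Lemma 6 are local and do not use concavity, so they apply here although $\bar t=0$.

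A small $\zeta>0$ moves each side of the cone outwards by $\zeta\cos(\theta/2)$ to first order. The calculation of (5) then locates the perturbed double normal at
$$\bar t=2\zeta\cos(\theta/2)/\kappa+O(\zeta^2)>0.$$
It satisfies the hypotheses of Lemma 7.

Choose $(t_1,p_1)\in\Omega$ with $t_1>0$. Let $p_0$ be the normalized value at time $0$ of the adjoint solution through this point. By R3, $p_0$ separates and the first boost ends at $(t_1,p_1)$. This zero of $\ell$ is simple, so it depends continuously on $A$, $\ell$ and $p_0$. Lemma 7 now gives stable failure. ∎

### 5.2. Conformal matrices

If $A$ is conformal, then $\Phi(t)$ is a positive multiple of an orthogonal matrix. The substitution $s=\Phi(t)\hat s$ preserves angles and therefore maps runs to runs. In this subsection we may thus assume that $A=0$ and $\ell=\hat\ell$. A boost then leaves $p$ unchanged.

**Theorem 9.** *Let $n=2$, let $A$ be conformal, and let R2 hold. Then every run of $\mathbf{NE}_0$ converges.*

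*Proof.* Suppose that a run fails. At time $\bar t$ the separating unit vectors form an arc. By Lemma 5, for large $k$ the vector $p_k$ is near one endpoint of this arc and $p_{k+1}$ is near the other. Successive inclinations are therefore rotations through the same angle in opposite senses, so $p_{k+2}=p_k$. This gives
$$\ell(t_{k+1},p_k)=\ell(t_{k+1},\tilde p_{k+1})>0=\ell(t_k,p_k),$$
which contradicts R2. ∎

Under R3, the boosting time is a smooth function $F(p)$ of $p$ alone, defined by $\ell(F(p),p)=0$. Its spherical gradient is $-d/\partial_t\ell$. One iteration is the normalized gradient step
$$\Psi_\theta(p)=I_\theta(F(p),p).$$
It is accepted exactly when $F(\Psi_\theta(p))>F(p)$. By (3),
$$\kappa>0,\qquad \mu^\pm=-b^\pm/b^\mp,\qquad \mu^+\mu^-=1.\tag{7}$$
So Lemma 7 never applies. The next theorem excludes every other mechanism of stable failure as well.

Fix $\eta\in(0,\rho(0)/2)$. For all $\varphi$ in a small ball $\mathcal B_\eta\subset\mathcal Q$ about $0$, we have $|\varphi|<\eta$, and the function
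$$-\|q\|\bigl(\eta+\varphi(q/\|q\|)\bigr)$$
is concave. It equals $\ell_{\mathcal E_\varphi}(q)$ for a convex body $\mathcal E_\varphi$ close to the ball of radius $\eta$. Replacing the target by $\mathcal G(t)+\Phi(t)\mathcal E_\varphi$ adds $\ell_{\mathcal E_\varphi}$ to $\hat\ell$ and preserves R1 and R3.

**Theorem 10.** *Let $A$ be conformal, let R3 hold, and fix $\gamma_0$ and $\eta$. For almost every $\varphi\in\mathcal B_\eta$, the algorithm $\mathbf{NE}_0$ with target $\mathcal G(t)+\Phi(t)\mathcal E_\varphi$ converges from almost every separating initial vector.*

*Proof.* Only countably many angles $\theta$ can occur. We discard a null set of $\varphi$ for each of them.

*Step 1: an orbit on which $F$ is constant has period two.* Let $q_0,q_1,\dots$ be boundary points at one time $t>0$, with $q_{i+1}=I_\theta(t,q_i)$. Suppose that $q_2\ne q_0$. Let $m$ be the largest integer not exceeding $n+1$ such that $q_0,\dots,q_{m-1}$ are distinct. Then $m\ge3$.

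The chains $(t,q_0,\dots,q_{m-1})$ of distinct unit vectors with consecutive angles $\theta$ form a manifold of dimension
$$n+(m-1)(n-2).$$
A given chain imposes the following affine conditions on $\varphi$:

- the perturbed $\ell$ vanishes at all $m$ points;
- for $i<m-1$, its spherical gradient at $q_i$ is parallel to the arc towards $q_{i+1}$.

These are $m+(m-1)(n-2)$ conditions, and they are independent by Lemma 3. If $m=n+1$, their number exceeds the dimension of the manifold of chains.

If $m\le n$, then $q_m=q_j$ for some $j<m$. On the open set of chains with $q_j\ne\pm q_{m-1}$, this gives $n-2$ further independent conditions on the gradient at $q_{m-1}$. Since $m+n-2>n$, the number of conditions again exceeds the dimension.

In either case, the pairs (chain, $\varphi$) satisfying the conditions form a manifold of dimension less than $\dim\mathcal Q$. Its projection to $\mathcal Q$ is null. Hence, for almost every $\varphi$, every such sequence has $q_2=q_0$.

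*Step 2: double normals are nondegenerate.* The same count with $m=2$ shows that the pairs (double normal, $\varphi$) form a manifold of dimension exactly $\dim\mathcal Q$. Fix the two ends, and fix the values and gradients of $\varphi$ there. By (1) and Lemma 3, the pair $(L^+,L^-)$ is then a surjective affine function of $\varphi$ with values in the pairs of symmetric operators.

The pairs for which $L^-L^+$ is singular form a null set. So do those for which it has an eigenvalue of modulus one, as we see by scaling $L^+$. By Fubini's theorem, these exceptional pairs give a null subset of the manifold. Its projection to $\mathcal Q$ is null. Thus, for almost every $\varphi$, no eigenvalue of $L^-L^+$ has modulus $0$ or $1$ at any double normal.

*Step 3: preimages of null sets are null.* By (1) and (2), $|\det D\Psi_\theta|=|\det L|$. Fix $p$ and the value and gradient of $\varphi$ at $p$. Then $\det L$ is a nonzero polynomial in the second derivatives of $\varphi$ at $p$. By Fubini's theorem, for almost every $\varphi$ the map $\Psi_\theta$ is a local diffeomorphism outside a null set. Consequently, its preimages of null sets are null.

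*Step 4: conclusion.* Fix $\varphi$ with these three properties. By (7) and Lemma 6(b), double normals of length $\theta$ are isolated, so there are countably many.

By Lemma 5 and Step 1, the limit set of a failing run consists of ends of double normals. It is compact, and hence finite. Since $p_{k+1}=\Psi_\theta(p_k)$ for large $k$, the run converges to a single two-cycle $p^\pm$.

Near $p^+$, the equation $y(\Psi_\theta^2(p))=y(p)$ defines a smooth curve $y=y_*(\tau)$, because $L^-L^+-\mathrm{Id}$ is invertible. Both $p$ and $\Psi_\theta^2(p)$ make the angle $\theta$ with $\Psi_\theta(p)$. As in Lemma 6(b), the curve therefore consists of fixed points of $\Psi_\theta^2$.

Apply Lemma 16 of the Appendix in the coordinates $(\tau,y-y_*(\tau))$, with $N=L^-L^+$. The run eventually meets a disc $\mathcal W$ of dimension at most $n-2$ that depends only on the double normal.

Thus every failing initial vector lies in a preimage of one of countably many null sets under one of countably many finite compositions of the maps $\Psi_\theta$. By Step 3, these vectors form a null set. ∎

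We now show that this null set can be nonempty for an open class of problems.

**Theorem 11.** *Let $n\ge3$, let $A$ be conformal, and let R3 hold. Suppose that the spherical Hessian of $-F$ at a maximizer $p^*$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_{n-1}>0$ with $\lambda_1>2\lambda_2$. Then, for every $\gamma_0$, each neighbourhood of $p^*$ in $\mathbb S$ contains a hypersurface of initial vectors from which $\mathbf{NE}_0$ fails.*

*Proof.* Let $\theta$ correspond to $2^{-j}\gamma_0$, with $j$ large. Use the scaled normal coordinates $p=\exp_{p^*}(\theta x)$ along the eigenvectors. Put $f_\theta=(T^*-F)/\theta^2$ and $\Lambda=\operatorname{diag}(\lambda_i)$. As $\theta\to0$,
$$f_\theta\to f_0(x)=\tfrac12x\cdot\Lambda x,\qquad \Psi_\theta\to\Psi_0(x)=x-\frac{\Lambda x}{\|\Lambda x\|},$$
with all derivatives, near the two points $(\pm\frac12,0,\dots,0)$.

Write $x=(\pm(\frac12+h),y)$. For $i\ge2$ put $a_i=\lambda_i/\lambda_1$ and $L_i=1-2a_i\in(0,1)$. The map $\Psi_0$ exchanges the two neighbourhoods and acts by
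$$h'=-h-2\sum_i a_i^2y_i^2+O(|h|^3+\|y\|^3),\qquad y_i'=L_iy_i+O(|h|\|y\|+\|y\|^3).\tag{8}$$

Consider the equations $f_\theta(\Psi_\theta x)=f_\theta(x)$ and $y(\Psi_\theta^2x)=y(x)$. At $\theta=0$ and $(h,y)=0$, their Jacobian is $\operatorname{diag}(-\lambda_1,L_i^2-1)$, which is invertible. They therefore have a nearby solution for small $\theta$. As with (6), it gives a double normal $p^\pm$.

The derivative of $\Psi_\theta^2$ at $p^+$ has the eigenvalue $1$, by (7). Its other eigenvalues belong to $\Pi^\perp$ and are close to the numbers $L_i^2$. Lemma 2 gives a hypersurface $\mathcal W^+$ tangent to $\Pi^\perp$. Put $\mathcal W^-=\Psi_\theta(\mathcal W^+)$. Both hypersurfaces are tangent to the level set of $f_\theta$ through $p^\pm$.

The quadratic part $Q$ of the graph of $\mathcal W^+$ satisfies an invariance equation
$$Q(y)-Q(L^-L^+y)=Q_1(y),$$
where $Q_1$ is determined by the derivatives of $\Psi_\theta^2$ of order at most two. Since $L^-L^+$ has spectral radius less than one, the solution is unique. It depends continuously on $\theta$, including at $\theta=0$.

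For $\theta=0$, formula (8) gives, at both ends,
$$h=-\sum_i\frac{2a_i^2}{1+L_i^2}\,y_i^2+o(\|y\|^2).$$
On these graphs,
$$f_0=\frac{\lambda_1}8+\frac{\lambda_1}2\sum_i\frac{a_iL_i(1+L_i)}{1+L_i^2}\,y_i^2+o(\|y\|^2).$$
Because $0<L_i<1$, the restriction of $f_0-f_0\circ\Psi_0$ to either graph has a positive definite Hessian at $y=0$.

For small $\theta$, the restriction of $f_\theta-f_\theta\circ\Psi_\theta$ to $\mathcal W^\pm$ vanishes at $p^\pm$ together with its gradient. By continuity, its Hessian is positive definite. Hence every step of angle $\theta$ is accepted along any orbit that starts in $\mathcal W^+\setminus\{p^+\}$ close to $p^+$. Along that orbit, $t_k\to F(p^+)<T^*$.

It remains to check that the first iteration selects $\theta$. For $\theta<\theta'\le\pi/2$,
$$\ell(\bar t,I_{\theta'}(\bar t,p^+))\le I_{\theta'}(\bar t,p^+)\cdot d^-=-\|d^-\|\sin(\theta'-\theta)<0.$$
So all initial vectors close to $p^+$ reject the finitely many larger steps. ∎

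For example, Theorem 11 applies to $\dot s=u$ in $\mathbb R^3$ with $s_0=(-1,0,0)$, the origin as target, and $\mathcal U=\{u_1^2+u_2^2/3+u_3^2\le1\}$. Here $F(p)=p_1/\sqrt{p_1^2+3p_2^2+p_3^2}$ and $(\lambda_1,\lambda_2)=(3,1)$.

**Corollary 12.** *Fix a constant matrix $A$ and $\gamma_0\in(0,1]$. Consider all problems with this matrix that satisfy R1 and R3, and all separating initial vectors.*

*(a) A stable failure of $\mathbf{NE}_0$ exists if and only if $A$ is not conformal.*

*(b) All runs of $\mathbf{NE}_0$ converge if and only if $n=2$ and $A$ is conformal.*

*Proof.* Part (a) follows from Theorems 8 and 10, since $\eta$ and $\varphi$ can be arbitrarily small.

By Theorems 8 and 9, part (b) only requires a failing run for conformal $A$ and $n\ge3$. Take $s_0=0$, $B=\mathrm{Id}$, a large ball $\mathcal U$ about $0$, and $\mathcal G(t)=e^{tA}\mathcal E$. Let $\mathcal E$ be the ellipsoid with centre $2e_1$ and semi-axes $1,2,1,\dots,1$. Then $F$ is a function of $\ell_{\mathcal E}|_{\mathbb S}$ with positive derivative. The eigenvalues at $p^*=e_1$ are proportional to $5,2,\dots,2$, so Theorem 11 applies. ∎

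## 6. Convergent algorithms

The test with $c>0$ uses the same quantities as Eaton's test. Neither R2 nor R3 is needed in this section.

**Theorem 13.** *Let R1 hold and $c\in(0,1)$.*

*(a) Every run of $\mathbf{NE}_c$ converges. For every $\varepsilon>0$ the algorithm stops, with $t\le T^*$ and $\|d(t,p)\|\le\varepsilon$.*

*(b) Suppose that, for $t<T^*$, unit vectors $p,p'$, and some $\alpha\in(0,1]$,*
$$\|d(t,p)-d(t,p')\|\le M\angle(p,p')^\alpha.$$
*Suppose also that $\ell(t,p)\le V(F(t,p)-t)$ for separating unit $p$. Such a $V$ exists if $\mathcal G$ is Lipschitz. Put*
$$\gamma_\varepsilon=\min\Bigl\{\gamma_0,\ \tfrac14\bigl((1-c)\varepsilon/M\bigr)^{1/\alpha}\Bigr\}.$$
*Then the algorithm makes at most $1+VT^*/(c\varepsilon\gamma_\varepsilon)$ boosts and at most $\log_2(\gamma_0/\gamma_\varepsilon)$ halvings.*

*(c) Assume (b) with $\alpha=1$. Suppose that, for $t<T^*$ close to $T^*$, the set $\mathcal P(t)$ is the sum of a convex set and a ball of radius $r>0$, and $\rho(t)\ge\beta(T^*-t)$ with $\beta>0$. Then every infinite run satisfies, for large $k$,*
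$$T^*-t_{k+1}\le\Bigl(1-\frac{c(1-c)r\beta}{2MV}\Bigr)(T^*-t_k).$$

*Proof.* Since $\|(1-\gamma)p+\gamma\nu\|\le1$, an accepted step satisfies
$$\ell(t_k,\tilde p_k)>c\gamma_k\|d_k\|.\tag{9}$$

(a) Suppose that an infinite run has $\inf\|d_k\|>0$. By Lemma 4(b), the right side of (9) is bounded away from zero. This contradicts Lemma 4(a). Hence $\inf\|d_k\|=0$. Since $\rho(t_k)\le\|d_k\|$ and the times increase, $t_k\to T^*$.

(b) By Lemma 4(b) and $\theta\le2\gamma$, a rejected step satisfies $M(2\gamma)^\alpha\ge(1-c)\|d_k\|$. So $\gamma_k\ge\gamma_\varepsilon$ until termination. By (9), each boost after the first advances time by at least $c\varepsilon\gamma_\varepsilon/V$.

(c) For large $j$, the set $\mathcal P(t_j)$ contains the ball of radius $r$ centred at $d_j+rp_j$. As $d_j\perp p_j$,
$$\beta(T^*-t_j)\le\rho(t_j)\le\sqrt{\|d_j\|^2+r^2}-r\le\frac{\|d_j\|^2}{2r}.$$
Put $\delta_k=\min_{j\le k}\|d_j\|$, which tends to zero by (a). For large $k$ the minimum is attained at a large index, so $\delta_k^2\ge2r\beta(T^*-t_k)$. The argument of (b) gives $\gamma_k\ge(1-c)\delta_k/(4M)$ for large $k$. Hence (9) yields
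$$t_{k+1}-t_k\ge\frac{c(1-c)\delta_k^2}{4MV},$$
which proves the estimate. ∎

After each boost that ends before $T^*$, the Barr–Gilbert algorithm calls a distance routine. We assume that the routine returns a unit vector with $\|d(t_k,\tilde p_k)\|\le K\ell(t_k,\tilde p_k)$ for a fixed $K>1$. This is the stopping rule used by Buzikov and Mayer.

**Corollary 14.** *Under R1, the Barr–Gilbert algorithm either reaches $T^*$ or satisfies $\|d(t_k,\tilde p_k)\|\to0$ and $t_k\to T^*$.*

*Proof.* Apply Lemma 4(a) and $\rho(t_k)\le\|d(t_k,\tilde p_k)\|$. ∎

## 7. Isotropic rocket benchmark

The benchmark of Buzikov and Mayer is the system
$$\dot x=v,\qquad \dot v=-v+u,\qquad x,v,u\in\mathbb R^2,\quad \|u\|\le1,$$
with $x(0)=0$ and $v(0)=(v_0,0)$. The target is the point $(s_1+v_1t,\ s_2+v_2t,\ v_1,\ v_2)$, where $v_1^2+v_2^2<1$.

The system is normal. In the frame of the target it is controllable, has eigenvalues $0$ and $-1$, and has $0$ in the interior of its control set. Hence $T^*<\infty$ (Lee and Markus, 1967), and R2 holds. We use their initialization: $\gamma_0=1$, and $p_0$ points from the initial state to the target.

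**Theorem 15.** *Let*
$$s_2=v_2=0,\qquad 0.2\le s_1\le0.25,\qquad 0.99\le v_1\le v_0<1,$$
*and put $a=1-v_1$. Then the Neustadt–Eaton algorithm never reduces its step, and*
$$t_k<T^*-0.9\,a^{-1/3}\qquad\text{for all }k.$$
*It does not stop for any $\varepsilon\le0.9\,a^{2/3}$.*

For $v_0=v_1=0.99$, the error in time always exceeds $4$ and the miss always exceeds $0.04$.

*Proof.* By reflection symmetry, all transverse components vanish throughout the run. We keep only the longitudinal position and velocity.

*Step 1: the function $\ell$.* Under full forward thrust, let $Y(t)$ be the lead of the target and $W(t)$ the closing speed. Then
$$W=a-(1-v_0)e^{-t},\qquad \dot Y=-W,\qquad Y(0)=s_1.$$
We have $a(1-e^{-t})\le W<a\le0.01$ and $0<\dot W\le a$. The longitudinal projection of $\mathcal P(t)$ consists of the points
$$(Y,-W)+\int_0^t(1-e^{-s},\,e^{-s})\,w(s)\,ds,\qquad 0\le w\le2.$$
In particular, $\rho(t)\ge Y(t)$. If both components of $p$ are positive, then $d(t,p)=(Y,-W)$. For $r\ge0$,
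$$\ell(t,(1,-r))=Y+rW-2\int_0^t\bigl((1+r)e^{-s}-1\bigr)_+ds\ \ge\ Y+rW-g(r),\tag{10}$$
where $g(r)=2(r-\ln(1+r))$. Equality holds if $t\ge\ln(1+r)$. Over a time $\Delta$, the adjoint system carries $(1,z)$ to $(1,\,1+(z-1)e^\Delta)$.

*Step 2: the barrier.* While $Y>0$, put
$$m=W/Y,\qquad \psi=Y+mW-g(m).$$
We use the bounds $\frac56m^2\le g(m)\le m^2$ for $0\le m\le\frac14$. Since $m(0)\le0.05$, we have $\psi(0)>0$. Also $\psi\to-\infty$ as $Y\downarrow0$. Let $\bar t$ be the first zero of $\psi$, and mark values at $\bar t$ by a bar.

On $[0,\bar t]$ we have $W(1+m^2)\ge m\,g(m)$. At $m=\frac14$, the left side would be below $0.011$ and the right side above $0.013$. Hence $m<\frac14$ on $[0,\bar t]$.

The equation $\bar Y(1+\bar m^2)=g(\bar m)$ now gives
$$\tfrac56\cdot\tfrac{16}{17}\,\bar W^2\le\bar Y^3\le\bar W^2,\qquad \bar m^3\ge\bar W.$$
Thus $\bar Y\le a^{2/3}<0.05$. It follows that $\bar t\ge0.15/a\ge15$ and $\bar W\ge0.99a$. Therefore
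$$\bar Y>0.9\,a^{2/3},\qquad \bar m^2>3.9\,a.\tag{11}$$
So $\rho>0.9a^{2/3}$ on $[0,\bar t]$, and $T^*\ge\bar t+\bar Y/a>\bar t+0.9a^{-1/3}$.

It remains to show that the run keeps $\gamma=1$ and never reaches $\bar t$. With $\gamma=1$, the inclined vector is parallel to $d$. We show that two kinds of boosts alternate.

*Step 3: a boost from $(1,-m(t))$ at a time $t<\bar t$.* This vector separates, by (10) and $\psi(t)>0$. The initial vector is of this kind. The adjoint solution is $(1,-r(t'))$, where
$$1+r(t')=(1+m(t))e^{t'-t}.$$
By (11),
$$\dot m=\dot W/Y+m^2\le a/\bar Y+\tfrac1{16}<1.$$
Hence $r(t')>m(t')$ for $t<t'\le\bar t$.

The function $r\mapsto\ell(\bar t,(1,-r))$ is concave, positive at $0$ and zero at $\bar m$. It is therefore negative at $r(\bar t)$. The boost ends at some $t'<\bar t$, with $r=r(t')>m(t')$.

We also have $r<0.7$. Indeed, if $t'\ge\ln1.6$, then
$$\ell(t',(1,-0.6))\le0.256-g(0.6)<0,$$
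because $g(0.6)>0.259$. Concavity gives $r<0.6$. If $t'<\ln1.6$, then $m(t)\le\frac1{19}$ and $r<1.6\cdot\frac{20}{19}-1<0.7$.

At the end of the boost, $d$ is orthogonal to $(1,-r)$ and has a positive first component. So it is a positive multiple of $(r,1)$. Since $\ell(t',(r,1))=rY-W>0$, the step $\gamma=1$ is accepted.

*Step 4: a boost from $(r,1)$.* Rename the current time $t$, so that $\ell(t,(1,-r))=0$ and $0<r<0.7$. The adjoint solution is proportional to $(1,z)$, where
$$z=1+(1/r-1)e^{t'-t}>0,\qquad \ell(t',(1,z))=Y-zW.$$
This value is negative at $t'=\bar t$ provided that
$$\bar t-t>J:=\ln\frac{1/\bar m-1}{1/r-1}=\int_{\bar m}^r\frac{dx}{x(1-x)}.\tag{12}$$

Inequality (12) is clear if $r\le\bar m$, so let $r>\bar m$. If $t<1$, then (11) gives
$$J\le\ln\frac7{3\bar m}\le\frac7{3\bar m}<\frac{1.2}{\sqrt a}\le\frac{0.12}a<\bar t-t.$$

If $t\ge1$, equality holds in (10). Since $W(t)\le\bar W\le a$,
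$$g(r)-g(\bar m)=Y(t)-\bar Y+rW(t)-\bar m\bar W\le a(\bar t-t)+a(r-\bar m).$$
Using $g'(x)=2x/(1+x)$, we obtain
$$\bar t-t\ge\int_{\bar m}^r\Bigl(\frac{2x}{a(1+x)}-1\Bigr)dx.$$
For $\bar m\le x\le0.7$, estimate (11) gives
$$\frac{2x}{a(1+x)}>\frac{4.5}x>1+\frac1{x(1-x)}.$$
This proves (12).

The boost therefore ends before $\bar t$, with $d=(Y,-W)$. This vector is a positive multiple of $(1,-m)$, which separates. The step $\gamma=1$ is accepted and we are back in Step 3. Induction completes the proof. ∎

At time $\bar t$, the directions $(1,-\bar m)$ and $(\bar m,1)$ form a double normal of length $\pi/2$. The experiments of Buzikov and Mayer use target speeds of at most $1/2$, so they do not include these instances. By Theorem 13, $\mathbf{NE}_c$ converges on all of them for every $c\in(0,1)$.

## 8. Conclusions

Eaton's rule does not guarantee convergence, even for a normal time-invariant system whose target can be held. The cone of separating vectors can narrow towards the current inclination angle while every step is still accepted. For smooth strictly monotone problems with a constant matrix, stable failure is possible exactly when the adjoint flow distorts angles. Pulling the problem back to the initial time removes stable failures in this class, but not all failures. A sufficient-increase test removes all of them under R1.

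Three limits of the results should be noted. First, they concern exact arithmetic: rounding or integration errors may eventually force a halving and release a stalled run. Second, the instances of Theorem 15 have nonempty interior only within the collinear family, and we have not proved failure on an open set of all five benchmark parameters. Third, Theorem 10 perturbs the shape of the target. We do not know whether perturbing only the initial state is enough.

## Appendix A. Auxiliary statement

**Lemma 16.** *Let $\Psi:(\tau,z)\mapsto(\tau',z')$ be a smooth local diffeomorphism of $\mathbb R\times\mathbb R^m$ that fixes all points $(\tau,0)$ near the origin. Suppose that $N=\partial z'/\partial z\,(0)$ has no eigenvalue of modulus one. There is a smooth disc $\mathcal W$ of dimension at most $m$ such that every orbit converging to the origin eventually lies in $\mathcal W$.*

*Proof.* Along such an orbit,
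$$z_{k+1}=(N+E_k)z_k,\qquad E_k\to0,\qquad \tau_{k+1}-\tau_k=O(\|z_k\|).$$
Split $z=z^s+z^u$ into stable and unstable parts. Choose $\lambda\in(0,1)$ and norms in which $N$ contracts the stable part by a factor less than $\lambda$ and strictly expands the unstable part.

Suppose that $z_k\ne0$ and $\|z_k^u\|\ge\|z_k^s\|$ for some sufficiently large $k$. This inequality then persists, and $\|z_k^u\|$ grows geometrically. That contradicts convergence.

Hence $\|z_k^u\|\le\|z_k^s\|$ for all large $k$, which gives $\|z_k\|=O(\lambda^k)$. Summing the increments of $\tau$ from $k$ to infinity gives $\tau_k=O(\lambda^k)$. The eigenvalues of $D\Psi(0)$ are $1$ and those of $N$, so Lemma 2 provides the disc. ∎
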